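\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\mav}{\hat{\mu}_{\mathrm{mav}}}
\newcommand{\xin}{\xi^{(n)}}
\newcommand{\dto}{\overset{\mathcal{D}}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{\bf\large A Short Proof of Asymptotic Normality\\ for Model Averaging in Non-nested Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the limit theorem of Alhorn, Dette and Schorning for model averaging with fixed weights in non-nested, misspecified models. The likelihood at its maximum is compared with the likelihood after one Newton step, and the inequality is divided by the squared total size of the two displacements. One passage to the limit then yields consistency, the rate of convergence and the linear expansion together, without any convexity assumption. The original formula is correct for randomly drawn design points. For fixed design points its variance and centring need a correction in general. We prove the corrected statement under the original assumptions and deduce the original statement in every case in which it is true.
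\end{abstract}

\section{Introduction}\label{sec1}

When several parametric models are plausible, a target parameter can be estimated in each of them and the results averaged. \cite{HC} developed a distribution theory for such estimates in nested models under local alternatives, and \cite{ASD} used it to design experiments. \cite{ADS} considered candidates which need not be nested and may all be wrong. Their main result (Theorem 3.1 there) states that an average with fixed weights is asymptotically normal, and their design criterion rests on it. Its proof quotes the linear expansion of the maximum likelihood estimate from \cite{White}, and then applies the multivariate central limit theorem and the delta method. Almost all of the work lies in the quoted expansion.

There are two standard ways to obtain this expansion, and both begin with a consistency theorem in the manner of \cite{Wald} or \cite{Jennrich}. The first then linearizes the likelihood equation and inverts a random Hessian evaluated at intermediate points (see \citealp{Cramer}, \citealp{White} or \citealp{NM}). The second establishes the rate $n^{-1/2}$ and afterwards compares the estimate with the maximizer of a quadratic approximation (see \citealp{Pollard} or \citealp[Theorem 5.23]{vdV}). \cite{HP} obtain consistency and normality from a single argument, but they need a concave log-likelihood, which excludes typical nonlinear dose-response models. Fixed point arguments \citep{Kuchi} need no concavity, but they produce a nearby root of the likelihood equation, which still has to be identified with the global maximizer.

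A separate line of work shows that under misspecification it matters whether the explanatory variables are random or fixed. The usual sandwich variance belongs to the random case and is in general too large in the fixed case (see \citealp[Section 2C]{HP}, \citealp{AIZ} and \citealp{GD}). This affects the theorem of \cite{ADS}, which combines fixed design points with the variance for random ones.

The purpose of this paper is to prove the theorem by a single argument which applies to the global maximizer of a non-concave likelihood. We use the comparison point of \cite{Pollard}, but replace the scale $n^{-1/2}$ by the actual size of the two displacements being compared. The rescaled points are then bounded by construction, so nothing has to be known about the estimate in advance. Normalized directions and second order difference quotients are familiar tools in optimization (see \citealp[Chapter 13]{RW} and \citealp{BS}). Our contribution is to use them on the whole parameter space, with a scale that is not assumed to be small. We are not aware of an earlier proof in this form.

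Section \ref{sec2} introduces the notation and shows by an example why the original statement must be adjusted. Section \ref{sec3} gives the result and compares the argument with the existing ones, and Section \ref{sec4} concludes. The assumptions and all proofs are collected in Section \ref{app}.

\section{Model averaging under fixed and random allocation}\label{sec2}

\subsection{Basic terminology}\label{sec21}

Let $\xi=\{x_1,\ldots,x_k;\xi_1,\ldots,\xi_k\}$ be an approximate design with positive weights. A response $Y$ at $x_i$ has density $g(\cdot\mid x_i)$, and $P_{x_i}$ denotes the distribution of the pair $(x_i,Y)$. For a design $\zeta$ on the same points we put $P_\zeta=\sum_i\zeta_iP_{x_i}$, and we abbreviate $P=P_\xi$. The integral of $h$ with respect to a measure $Q$ is written $Qh$. The data are $n$ independent pairs $z=(x,y)$ with empirical distribution $\Pn$, obtained in one of two ways.
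\begin{itemize}
\item \emph{Fixed allocation}, as in \cite{ADS}. The responses $Y_{i1},\ldots,Y_{in_i}$ are taken at $x_i$, where the $n_i$ are non-random and $n_i/n\to\xi_i$. We denote by $\xin$ the design with weights $n_i/n$.
\item \emph{Random allocation}, the sampling scheme of \cite{White}. Every pair has distribution $P$, and we put $\xin=\xi$.
\end{itemize}
In both cases $\E\,\Pn h=P_{\xin}h$.

The candidate models are densities $f_s(y\mid x,\theta_s)$, where $\theta_s$ lies in a compact set $\Theta_s\subset\mathbb{R}^{p_s}$ and the target parameter is $\mu_s(\theta_s)$ $(s=1,\ldots,r)$. We write $\ell_s(\theta_s)$ for the function $z\mapsto\log f_s(y\mid x,\theta_s)$, and dots denote derivatives with respect to the parameter. Let $\hat\theta_{n,s}$ be a measurable maximizer of $\Pn\ell_s$ over $\Theta_s$. Let $\theta_s^*(\zeta)$ be a maximizer of $P_\zeta\ell_s$, that is, a minimizer of the Kullback--Leibler divergence under the design $\zeta$. Only $\theta_s^*=\theta_s^*(\xi)$ is assumed to be unique. For fixed weights $w_s\geq0$ with sum one, define
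\begin{equation}\label{mav}
\mav=\sum_{s=1}^r w_s\mu_s(\hat\theta_{n,s}),\qquad
\mu^*(\zeta)=\sum_{s=1}^r w_s\mu_s(\theta^*_s(\zeta)).
\end{equation}
With $A_s=P\ddot\ell_s(\theta_s^*)$ and $B_{st}=P\big(\dot\ell_s(\theta_s^*)\dot\ell_t(\theta_t^*)^\top\big)$, the assertion of \cite{ADS} reads
\begin{equation}\label{orig}
\sqrt n\,\big(\mav-\mu^*(\xi)\big)\dto\mathcal N(0,\sigma_w^2),
\end{equation}
where
\begin{equation}\label{sigma}
\sigma_w^2=\sum_{s,t=1}^r w_sw_t\,\dot\mu_s(\theta_s^*)^\top A_s^{-1}B_{st}A_t^{-1}\dot\mu_t(\theta_t^*).
\end{equation}

\subsection{The role of the allocation}\label{sec22}

The score $\dot\ell_s(\theta_s^*)$ has mean zero under $P$, but in a wrong model it need not have mean zero at each $x_i$. The central limit step in the original proof tacitly uses this stronger property. Without it, \eqref{orig} can fail under fixed allocation.

\begin{example}\label{ex}
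Let $\xi=\{-1,1;\frac12,\frac12\}$ and let $g(\cdot\mid x)$ be the $\mathcal N(x,1)$ density. For $s=1,2$ take the model $\mathcal N(\theta_s,s)$ with $\Theta_s=[-1,1]$ and $\mu_s(\theta_s)=\theta_s$. The two models are non-nested and satisfy Assumptions (A1)--(A7) of Section \ref{app}. We have $\theta_s^*=0$, $A_s=-1/s$ and $B_{st}=2/(st)$, so \eqref{orig} predicts the limit $\mathcal N(0,2)$ for $\sqrt n\,\mav$. However, with probability tending to one $\mav$ equals the mean $\bar Y$ of all responses, and under fixed allocation
\[
\sqrt n\,\bar Y\sim\mathcal N\big((n_2-n_1)/\sqrt n,\,1\big).
\]
If $|n_2-n_1|\le1$, the limit is $\mathcal N(0,1)$. If $n_2-n_1$ grows like $n^{3/4}$, which is compatible with $n_i/n\to\frac12$, there is no limit distribution.
\end{example}

\section{Asymptotic properties}\label{sec3}

\subsection{The limit distribution}\label{sec31}

Define the real-valued function $\psi$ and its means at the design points by
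\begin{equation}\label{psi}
\psi=-\sum_{s=1}^r w_s\,\dot\mu_s(\theta_s^*)^\top A_s^{-1}\dot\ell_s(\theta_s^*),\qquad m_i=P_{x_i}\psi .
\end{equation}
Expanding the square shows that $P\psi^2=\sigma_w^2$. A normal distribution with variance zero is understood as a point mass.

\begin{theorem}\label{main}
Suppose that Assumptions (A1)--(A7) of Section \ref{app} hold.
\begin{itemize}
\item[(a)] Under random allocation, \eqref{orig} holds.
\item[(b)] Under fixed allocation,
\begin{equation}\label{fixed}
\sqrt n\,\big(\mav-\mu^*(\xin)\big)\dto\mathcal N\Big(0,\ \sigma_w^2-\sum_{i=1}^k\xi_im_i^2\Big).
\end{equation}
\item[(c)] Under fixed allocation, $\Delta_n=\sqrt n\,(\mu^*(\xin)-\mu^*(\xi))$ tends to zero if
\begin{equation}\label{rate}
\sqrt n\sum_{i=1}^k\Big(\frac{n_i}{n}-\xi_i\Big)P_{x_i}\dot\ell_s(\theta_s^*)\longrightarrow0\qquad(s=1,\ldots,r).
\end{equation}
In this case $\mu^*(\xin)$ may be replaced by $\mu^*(\xi)$ in \eqref{fixed}.
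\end{itemize}
\end{theorem}

Condition \eqref{rate} holds for every rounding procedure with $n_i=n\xi_i+O(1)$. In Example \ref{ex} we have $\psi(x,y)=y$, $m_i=x_i$ and $\mu^*(\xin)=(n_2-n_1)/n$, so \eqref{fixed} agrees with the direct calculation. The variance correction is of the type known from the work cited in Section \ref{sec1}. The next result shows that Theorem \ref{main} contains every true instance of the original assertion.

\begin{corollary}\label{cor}
Under (A1)--(A7) and fixed allocation, \eqref{orig} holds if and only if $m_1=\cdots=m_k=0$ and $\Delta_n\to0$. In particular, it holds whenever $P_{x_i}\dot\ell_s(\theta_s^*)=0$ for all $i$ and $s$, however slowly $n_i/n$ tends to $\xi_i$.
\end{corollary}

\subsection{Comparison with earlier proofs}\label{sec32}

To describe the idea, consider one model with $\theta^*=0$ and put $J=-A$. Let $t_n=J^{-1}\Pn\dot\ell(0)$ be the Newton step. We divide the inequality
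\[
\Pn\ell(\hat\theta_n)\geq\Pn\ell(t_n)
\]
by $\lambda_n^2$, where $\lambda_n=|\hat\theta_n|+|t_n|$, and pass to a limit point $(\lambda,a,b)$ of the bounded sequence $(\lambda_n,\hat\theta_n/\lambda_n,t_n/\lambda_n)$. If $\lambda>0$, the limiting inequality contradicts the uniqueness of $\theta^*$. If $\lambda=0$, it reads $(a-b)^\top J(a-b)\le0$. Hence $a=b$, which means that $\hat\theta_n=t_n+o(|t_n|)$.

Table \ref{tab} lists the intermediate results about the estimate that this argument replaces. Consistency and the rate are now consequences of the expansion. The estimate is never inserted into a likelihood equation, and no random matrix is inverted. As in the other proofs, a uniform form of the law of large numbers is needed. It takes a few lines and is proved as Lemma \ref{lln}, so the only probabilistic limit theorems we quote are the strong law and the central limit theorem for real i.i.d.\ variables, together with Slutsky's lemma.

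\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{8.2cm}|}
\hline
method & shown before the expansion is reached\\ \hline\hline
likelihood equation & consistency; the estimate is interior and solves the equation; the Hessian at intermediate points converges and is eventually invertible\\ \hline
quadratic approximation & consistency; the rate $n^{-1/2}$; a quadratic expansion on $n^{-1/2}$-neighbourhoods\\ \hline
this paper & one inequality, \eqref{basic}, and its limit\\ \hline
\end{tabular}
\caption{\it Routes to the linear expansion of the global maximizer of a non-concave likelihood.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec4}

The limit theory of model averaging with fixed weights follows from one likelihood comparison, provided that the comparison is made at its own scale. The same argument treats fixed and random allocation and controls the effect of rounding a design.

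For a rounded design, the variance term $\sigma_w^2/n$ in the criterion of \cite{ADS} exceeds the one given by Theorem \ref{main} by $n^{-1}\sum_i\xi_im_i^2$, while the limiting bias is unchanged. We have not investigated how much the optimal designs move when this term is subtracted. Data dependent weights remain outside the scope of the theorem, as they are in the original work.

\section{Technical assumptions and proofs}\label{app}
\renewcommand{\theequation}{A.\arabic{equation}}

\paragraph{5.1 Assumptions.}
These are the conditions of \cite{ADS} in the present notation. They are needed only at $x_1,\ldots,x_k$, and for all $s,t\in\{1,\ldots,r\}$.
\begin{itemize}
\item[(A1)] The observations are independent and sampled as in Section \ref{sec21}. Each $g(\cdot\mid x_i)$ is a density with respect to a measure $\nu$.
\item[(A2)] Each $f_s(\cdot\mid x_i,\theta_s)$ is a $\nu$-density, and $f_s$ is continuous in $\theta_s$ on the compact set $\Theta_s$.
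\item[(A3)] The function $\log g$ is $P$-integrable, and $|\ell_s(\theta_s)|$ has a $P$-integrable bound free of $\theta_s$. The maximizer $\theta_s^*$ of $P\ell_s$ is unique and interior to $\Theta_s$.
\item[(A4)] The score $\dot\ell_s$ is measurable in $z$ and continuously differentiable in $\theta_s$.
\item[(A5)] The entries of $\ddot\ell_s$ and $\dot\ell_s\dot\ell_t^\top$ have $P$-integrable bounds free of the parameters.
\item[(A6)] The matrices $A_s$ and $B_{ss}$ are invertible. (The condition on $B_{ss}$ will not be used.)
\item[(A7)] Each $\mu_s$ is continuously differentiable.
\end{itemize}

\paragraph{5.2 The expansion in one model.}
We fix $s$ and drop it from the notation. Choose $\delta>0$ such that the closed ball of radius $2\delta$ about $\theta^*$ lies in the interior of $\Theta$. By (A3) and (A5) there is a $P$-integrable $F\geq1$ which bounds $|\ell|$, $|\dot\ell|^2$ and the operator norm of $\ddot\ell$. We discard the null set where $F=\infty$. These bounds allow us to differentiate $P\ell$ twice under the integral at its interior maximum. Together with (A6) this gives
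\begin{equation}\label{foc}
P\dot\ell(\theta^*)=0,\qquad J:=-A\ \text{ is positive definite.}
\end{equation}

Without changing any distribution, we take the samples to be initial segments of infinite i.i.d.\ sequences (one for each $x_i$ under fixed allocation). Let $Q_n$ stand for either $\Pn$ or $P_{\xin}$. Then
\begin{equation}\label{slln}
Q_nh\to Ph\quad\text{almost surely, for each $P$-integrable $h$,}
\end{equation}
by the strong law of large numbers and $\xin\to\xi$. The first lemma is classical, and the use of local suprema goes back to \cite{Wald}.

\begin{lemma}\label{lln}
Let $h(\kappa)=h(z,\kappa)$ be measurable in $z$, continuous in $\kappa\in K\subset\mathbb R^d$, and bounded in absolute value by a multiple of $F$. Then, outside a single null set, $Q_nh(\kappa_n)\to Ph(\kappa)$ whenever $\kappa_n\to\kappa$ in $K$, and likewise along subsequences.
\end{lemma}

\begin{proof}
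For each open ball $U$ with rational centre and radius that meets $K$, put $h_U=\sup_{\kappa\in U\cap K}h(\kappa)$. This is measurable, since a countable dense subset gives the same supremum. Outside one null set, \eqref{slln} holds for all $h_U$, and so $\limsup Q_nh(\kappa_n)\le Ph_U$ for every $U$ containing $\kappa$. As $U$ shrinks to $\kappa$, dominated convergence gives $Ph_U\to Ph(\kappa)$. Now repeat the argument with $-h$.
\end{proof}

The second lemma is the core of the proof. We write $r_n=o(|t_n|)$ if, for each $\varepsilon>0$, we have $|r_n|\le\varepsilon|t_n|$ for all large $n$. The moving centre $\tau_n$ serves only to cover arbitrary fixed allocations.

\begin{lemma}\label{key}
Let $\theta_n$ maximize $Q_n\ell$ over $\Theta$, let $\tau_n\to\theta^*$, and put $t_n=J^{-1}Q_n\dot\ell(\tau_n)$. Then, almost surely, $t_n\to0$ and
\begin{equation}\label{lin}
\theta_n-\tau_n=t_n+o(|t_n|),\qquad
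\mu(\theta_n)-\mu(\tau_n)=\dot\mu(\theta^*)^\top t_n+o(|t_n|).
\end{equation}
\end{lemma}

\begin{proof}
On the compact parameter space we use the closed set
\[
K=\{(\tau,\lambda,a):\ |\tau-\theta^*|\le\delta,\ \lambda\geq0,\ |a|\le1,\ \tau+\lambda a\in\Theta\}
\]
and define on it, for $\lambda>0$ and $\lambda=0$ respectively,
\[
q(\tau,\lambda,a)=\frac{\ell(\tau+\lambda a)-\ell(\tau)-\lambda a^\top\dot\ell(\tau)}{\lambda^2},
\qquad q(\tau,0,a)=\tfrac12a^\top\ddot\ell(\tau)a .
\]
For $\lambda\le\delta$, Taylor's formula gives $q=\int_0^1(1-v)\,a^\top\ddot\ell(\tau+v\lambda a)a\,dv$, which is continuous and bounded by $F$. For $\lambda\geq\delta$, the defining quotient is continuous and bounded by $(2\delta^{-2}+\delta^{-1})F$. Thus Lemma \ref{lln} applies to $q$, as it does to the components of $\dot\ell$. Fix an outcome outside the corresponding null sets.

By \eqref{foc} we have $t_n\to0$, so $\tau_n+t_n\in\Theta$ for large $n$. Put
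\[
\lambda_n=|\theta_n-\tau_n|+|t_n|,\qquad a_n=(\theta_n-\tau_n)/\lambda_n,\qquad b_n=t_n/\lambda_n .
\]
Indices with $\lambda_n=0$ may be ignored, since both remainders in \eqref{lin} vanish there. Because $Q_n\dot\ell(\tau_n)=\lambda_nJb_n$, the inequality $Q_n\ell(\theta_n)\geq Q_n\ell(\tau_n+t_n)$ is equivalent to
\begin{equation}\label{basic}
a_n^\top Jb_n+Q_nq(\tau_n,\lambda_n,a_n)\ \geq\ b_n^\top Jb_n+Q_nq(\tau_n,\lambda_n,b_n).
\end{equation}
The sequence $(\lambda_n,a_n,b_n)$ is bounded, as $\Theta$ is compact. Any limit point $(\lambda,a,b)$ satisfies $|a|+|b|=1$, $\lambda b=\lim t_n=0$ and, by Lemma \ref{lln},
\begin{equation}\label{limit}
a^\top Jb+Pq(\theta^*,\lambda,a)\ \geq\ b^\top Jb+Pq(\theta^*,\lambda,b).
\end{equation}
If $\lambda>0$, then $b=0$ and $|a|=1$. By \eqref{foc}, inequality \eqref{limit} then says that $P\ell(\theta^*+\lambda a)\geq P\ell(\theta^*)$, contrary to the uniqueness of $\theta^*$. Hence $\lambda=0$, and \eqref{limit} becomes
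\[
a^\top Jb-\tfrac12a^\top Ja\geq\tfrac12b^\top Jb,\qquad\text{that is,}\qquad(a-b)^\top J(a-b)\le0 .
\]
So $a=b$ at every limit point. Therefore $a_n-b_n\to0$ and $|b_n|\to\frac12$, and
\[
|\theta_n-\tau_n-t_n|/|t_n|=|a_n-b_n|/|b_n|\longrightarrow0 .
\]
This is the first relation in \eqref{lin}. It implies $\theta_n\to\theta^*$, and the second relation follows from the mean value theorem and (A7).
\end{proof}

\paragraph{5.3 Proof of Theorem \ref{main}.}
Put $\tau_{n,s}=\theta_s^*(\xin)$. Lemma \ref{key}, with $Q_n=P_{\xin}$ and the constant centre $\theta_s^*$, gives
\[
\tau_{n,s}\to\theta_s^*,\qquad \mu_s(\tau_{n,s})-\mu_s(\theta_s^*)=O\big(|P_{\xin}\dot\ell_s(\theta_s^*)|\big).
\]
By \eqref{foc}, the left side of \eqref{rate} is $\sqrt n\,P_{\xin}\dot\ell_s(\theta_s^*)$, so (c) follows. Moreover, for large $n$ the maximizer $\tau_{n,s}$ is interior, and hence $P_{\xin}\dot\ell_s(\tau_{n,s})=0$.

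Let $\Gn=\sqrt n\,(\Pn-P_{\xin})$. By independence,
\[
\E|\Gn h|^2\le P_{\xin}|h|^2\le P|h|^2/\min\nolimits_i\xi_i .
\]
Since $P|\dot\ell_s(\tau_{n,s})-\dot\ell_s(\theta_s^*)|^2\to0$ by dominated convergence, we obtain
\[
\sqrt n\,\Pn\dot\ell_s(\tau_{n,s})=\Gn\dot\ell_s(\tau_{n,s})=\Gn\dot\ell_s(\theta_s^*)+o_p(1)=O_p(1).
\]
Now apply Lemma \ref{key} with $Q_n=\Pn$ and centre $\tau_{n,s}$. By the last display $t_n=O_p(n^{-1/2})$, so the remainders in \eqref{lin} are $o_p(n^{-1/2})$. Multiplying the second relation in \eqref{lin} by $\sqrt n\,w_s$ and summing over $s$ yields
\begin{equation}\label{final}
\sqrt n\,\big(\mav-\mu^*(\xin)\big)=\Gn\psi+o_p(1).
\end{equation}

Under random allocation, $\Gn\psi$ is a normalized sum of i.i.d.\ variables with mean $P\psi=0$ and variance $P\psi^2=\sigma_w^2$, and the central limit theorem gives (a). Under fixed allocation,
\[
\Gn\psi=\sum_{i=1}^k\sqrt{\frac{n_i}{n}}\cdot\frac1{\sqrt{n_i}}\sum_{j=1}^{n_i}\big(\psi(x_i,Y_{ij})-m_i\big).
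\]
The $k$ terms are independent and have centred normal limits with variances $\xi_i(P_{x_i}\psi^2-m_i^2)$. These add up to $\sigma_w^2-\sum_i\xi_im_i^2$, which proves (b). \qed

\paragraph{5.4 Proof of Corollary \ref{cor}.}
The left sides of \eqref{orig} and \eqref{fixed} differ by the constant $\Delta_n$, so the two conditions are sufficient. Conversely, if \eqref{orig} holds, both sequences are tight and $\Delta_n$ is bounded. Each limit point $\Delta$ then satisfies $\mathcal N(\Delta,\sigma_w^2-\sum_i\xi_im_i^2)=\mathcal N(0,\sigma_w^2)$, so $\Delta=0$ and all $m_i$ vanish. Finally, if all scores have mean zero at every $x_i$, then $m_i=0$ by \eqref{psi}, and $\Delta_n\to0$ by Theorem \ref{main}(c). \qed

\begin{small}
\begin{thebibliography}{99}

\bibitem[Abadie et~al.(2014)]{AIZ}
Abadie, A., Imbens, G.~W. and Zheng, F. (2014). Inference for misspecified models with fixed regressors. \emph{J. Amer. Statist. Assoc.} 109, 1601--1614.

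\bibitem[Alhorn, Dette and Schorning(2019)]{ADS}
Alhorn, K., Dette, H. and Schorning, K. (2019). Optimal designs for model averaging in non-nested models. arXiv:1904.01228. Published in \emph{Sankhy\=a A} (2021), doi:10.1007/s13171-020-00238-9. Our statements about this work refer to the arXiv version.

\bibitem[Alhorn, Schorning and Dette(2019)]{ASD}
Alhorn, K., Schorning, K. and Dette, H. (2019). Optimal designs for frequentist model averaging. \emph{Biometrika} 106, 665--682.

\bibitem[Bonnans and Shapiro(2000)]{BS}
Bonnans, J.~F. and Shapiro, A. (2000). \emph{Perturbation Analysis of Optimization Problems}. Springer.

\bibitem[Cram\'er(1946)]{Cramer}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.

\bibitem[Gao and Ding(2026)]{GD}
Gao, M. and Ding, P. (2026). Misspecified regressions with mixed regressors: robust inference and causal interpretation. arXiv:2607.09536.

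\bibitem[Hjort and Claeskens(2003)]{HC}
Hjort, N.~L. and Claeskens, G. (2003). Frequentist model average estimators. \emph{J. Amer. Statist. Assoc.} 98, 879--899.

\bibitem[Hjort and Pollard(1993)]{HP}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

\bibitem[Jennrich(1969)]{Jennrich}
Jennrich, R.~I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 633--643.

\bibitem[Kuchibhotla(2018)]{Kuchi}
Kuchibhotla, A.~K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol.~4, 2111--2245. Elsevier.

\bibitem[Pollard(1985)]{Pollard}
Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory} 1, 295--313.

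\bibitem[Rockafellar and Wets(1998)]{RW}
Rockafellar, R.~T. and Wets, R.~J.-B. (1998). \emph{Variational Analysis}. Springer.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

\bibitem[White(1982)]{White}
White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.

\end{thebibliography}
\end{small}

\end{document}
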